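\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\It}{\mathcal{I}}
\newcommand{\tU}{\widetilde{\mathcal{U}}}
\newcommand{\tp}{\widetilde{\mathcal{P}}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\eps}{\varepsilon}

\title{A parameter-robust multigrid preconditioner for velocity and pressure
tracking constrained by the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

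\begin{document}
\maketitle

\begin{abstract}
We precondition the reduced Hessian of a distributed control problem for the
Stokes system, with velocity and pressure tracking weights $\gamma_u,\gamma_p$
and regularization parameter $\beta$. The domain is a convex polygon, and we use
Taylor--Hood elements on uniform refinements of a fixed quadrilateral mesh. The
multigrid preconditioner of Dr\u{a}g\u{a}nescu and Soane lies within spectral
distance $C(\gamma_uh^2+\gamma_ph)/\beta$ of the inverse Hessian, provided that
its coarsest grid, on which the Hessian is inverted, is fine enough for the given
parameters. We construct a preconditioner for which this distance is at most
$C\min\{1,\ (\sqrt{\gamma_u}\,h^2+\sqrt{\gamma_p}\,h)/\sqrt\beta,\
(\gamma_uh^2+\gamma_ph)/\beta\}$
for all $h,\beta,\gamma_u,\gamma_p$. For $n$ unknowns it costs $O(n)$ arithmetic
operations, uniformly in the parameters, and at most one solve with the mass
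matrix. That solve is not needed when the mesh resolves the regularization. No
Stokes system is solved exactly except on the fixed initial mesh. The number of
conjugate gradient iterations is therefore bounded independently of all
parameters, and for fixed parameters and tolerance it still drops to one as
$h\downarrow0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Solvers for PDE-constrained optimal control problems are expected to remain
efficient when the mesh is refined and when the regularization is weakened. For
incompressible flow this is well understood if the cost functional measures the
velocity alone. Much less is known if it also measures the pressure.

We study the model problem
\begin{equation}\label{equ:cost}
 \min_{u,p,f}\ \frac{\gamma_u}{2}\|u-u_d\|^2+\frac{\gamma_p}{2}\|p-p_d\|^2
 +\frac{\beta}{2}\|f\|^2,
\end{equation}
in which the norms are those of $L_2$, and the velocity $u$, the zero-mean
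pressure $p$ and the force $f$ satisfy
\begin{equation}\label{equ:stokes}
 -\Delta u+\nabla p=f\ \text{ in }\Omega,\qquad
 \operatorname{div}u=0\ \text{ in }\Omega,\qquad
 u=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega\subset\R^2$ is a convex polygon, $\beta>0$, and
$\gamma_u,\gamma_p\ge0$. After discretization on a mesh of size $h$ and
elimination of the state, one has to invert the reduced Hessian $H_\beta^h$.

Our aim is to strengthen the main theorem of Dr\u{a}g\u{a}nescu and Soane
\cite[Theorem~3.1]{DS}. In terms of the spectral distance $d$ (see
\eqref{equ:dist}), it says that their two-grid preconditioner $T_\beta^h$
satisfies
\begin{equation}\label{equ:old}
 d(H_\beta^h,T_\beta^h)\le\frac{C}{\beta}(\gamma_uh^2+\gamma_ph)
\end{equation}
when the right-hand side is small. The multigrid version
\cite[Theorem~3.4]{DS} assumes this smallness on the coarsest grid. The Hessian
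must then be inverted on a grid whose number of unknowns is at least of order
$\gamma_u/\beta+\gamma_p^2/\beta^2$. Both results assume exact Stokes solves, and
the effect of inexact solves for $\gamma_p>0$ is left open in
\cite[Section~4]{DS}.

For Taylor--Hood elements on uniform refinements of a fixed quadrilateral mesh,
Theorem~\ref{thm:main} gives a symmetric positive definite preconditioner
$K_\beta^h$ such that
\begin{equation}\label{equ:new}
 d\big(K_\beta^h,(H_\beta^h)^{-1}\big)\le C\min\Big\{1,\
 \frac{\sqrt{\gamma_u}\,h^2+\sqrt{\gamma_p}\,h}{\sqrt\beta},\
 \frac{\gamma_uh^2+\gamma_ph}{\beta}\Big\},
\end{equation}
with no relation imposed among $h,\beta,\gamma_u,\gamma_p$. It is applied with
$O(n)$ operations and at most one mass matrix solve, where $n$ is the number of
unknowns. All constants are independent of the parameters. The main gain is that
the distance and the cost per unknown are bounded simultaneously. A sharper
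analysis of $T_\beta^h$ cannot give this, because its distance from $H_\beta^h$
is unbounded (Proposition~\ref{prop:lower}).

The preconditioner of \cite{DS} descends from the multilevel methods for Tikhonov
regularization of Rieder \cite{Ri}, Hanke and Vogel \cite{HV}, and
Dr\u{a}g\u{a}nescu and Dupont \cite{DD}. The comparison of the approximation
error with $\sqrt\beta$ is familiar from that literature. Extensions to
Navier--Stokes control \cite{SD} and to algebraic hierarchies \cite{BD} keep the
factor $\beta^{-1}$ and a $\beta$-dependent condition on the coarse grid. A second
line of work treats the full optimality system. For $\gamma_p=0$, Zulehner
\cite{Zu} found a block-diagonal preconditioner, and Takacs \cite{Ta} a multigrid
method, that are robust in $h$ and $\beta$. Those results concern velocity
tracking, and their bounds do not improve under refinement. To our knowledge, no
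earlier preconditioner for \eqref{equ:cost}--\eqref{equ:stokes} has been proved
robust in all four parameters.

The difficulty is that there are two unrelated length scales,
$(\beta/\gamma_u)^{1/4}$ and $(\beta/\gamma_p)^{1/2}$, and a mesh may resolve
either one without the other. We separate them by parametrizing the control by
its velocity and pressure. By $H^2$-regularity the Hessian is then equivalent to
a block-diagonal operator. Regularity is used in a related way for elliptic
control by Mardal, Nielsen and Nordaas \cite{MNN}. The velocity block is of
fourth order and acts on discretely divergence-free fields. We precondition it
with an exact projection onto these fields, of linear cost, and with a call to
our own algorithm for $\gamma_p=0$. The block preconditioner then replaces the
direct solve at the base of the Newton-type recursion of \cite{DD,DS}.

Section~\ref{sec:conv} describes the discretization and the building blocks.
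The preconditioner is defined and analyzed in Section~\ref{sec:prec}.
Section~\ref{sec:solve} applies it to the control problem, and
Section~\ref{sec:concl} concludes. Three facts from linear algebra are collected
in Appendix~\ref{sec:app}.

\section{Discretization and auxiliary results}\label{sec:conv}

Let $L=L_2(\Omega)^2$, and let $L_{2,0}$ consist of the functions in
$L_2(\Omega)$ of zero mean. We assume $u_d\in L$ and $p_d\in L_{2,0}$. Inner
products, adjoints and unlabeled norms, including operator norms, refer to $L_2$.
The norm of $H^s(\Omega)$ is $\|\cdot\|_s$. For symmetric positive definite (SPD)
operators $X,Y$ on the same space we put $\|w\|_X=(Xw,w)^{1/2}$ and, as in
\cite{DD},
\begin{equation}\label{equ:dist}
 d(X,Y)=\sup_{w\ne0}\Big|\ln\frac{(Xw,w)}{(Yw,w)}\Big| .
\end{equation}
This is a metric, and $d(X,Y)=d(X^{-1},Y^{-1})$. We denote the solution of
\eqref{equ:stokes} by $(\U f,\p f)$. Inserting it into \eqref{equ:cost} gives
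the reduced functional $\hat J(f)$.

\subsection{Finite element approximation}

Fix a conforming mesh $\T_0$ of $\Omega$ by nondegenerate convex quadrilaterals.
Let $\T_j$ be obtained from $\T_{j-1}$ by joining the midpoints of opposite edges
of each element. To ensure inf-sup stability from level $0$ on, we assume that
$\T_0$ is itself such a refinement. The meshes are shape regular and
quasi-uniform, with size comparable to $h_j=2^{-j}$.

\emph{Throughout, the positive constants $c$ and $C$, and those implied by
$O(\cdot)$ and by the two-sided bound $\simeq$, depend only on $\Omega$ and
$\T_0$.} Inequalities between symmetric operators refer to their quadratic forms.

Let $V_j$ be the space of continuous vector fields on $\T_j$ that are biquadratic
in the bilinear reference coordinates, and let $V_j^0=V_j\cap H_0^1(\Omega)^2$.
Let $M_j\subset L_{2,0}$ be the corresponding space of continuous bilinear
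functions. These spaces hold the control, the velocity and the pressure,
respectively. They increase with $j$, and $n_j=\dim V_j\simeq4^j$. The orthogonal
projections onto them are $\pi_j$, $\pi_j^0$ and $Q_j$. Define $A_j$ on $V_j^0$,
$B_j:V_j^0\to M_j$, and $\Lambda_j$ on $M_j$ by
\[
 (A_ju,v)=(\nabla u,\nabla v),\qquad (B_ju,q)=(u,\nabla q),\qquad
 (\Lambda_jp,q)=(\nabla p,\nabla q),
\]
and put $Z_j=\ker B_j$. For $(f,g)\in L\times L_{2,0}$ the discrete Stokes
system is
\begin{equation}\label{equ:dstokes}
 S_j(u,p):=(A_ju+B_j^*p,\ B_ju)=(\pi_j^0f,\ Q_jg).
\end{equation}
Its solution for $g=0$ is denoted by $(\U_jf,\p_jf)$. By symmetry
$\U_j=\U_j^*$, and the general solution has the form
\begin{equation}\label{equ:blocks}
 u=\U_jf+\p_j^*g,\qquad p=\p_jf+\mathcal Y_jg
\end{equation}
with a linear operator $\mathcal Y_j$.

For $h=h_j$, the discrete functional $\hat J_h$ on $V_j$ is obtained from
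$\hat J$ by replacing $\U,\p,u_d,p_d$ with $\U_j,\p_j,\pi_ju_d,Q_jp_d$. Its
Hessian is $H_\beta^h=\beta H_j|_{V_j}$, where
\begin{equation}\label{equ:hess}
 H_j=H_j(\sigma,\tau)=I+\sigma^2\U_j^*\U_j+\tau^2\p_j^*\p_j,\qquad
 \sigma=\sqrt{\gamma_u/\beta},\quad\tau=\sqrt{\gamma_p/\beta}.
\end{equation}
We regard $H_j$ as an operator on $L$. It maps $V_j$ to itself and is the
identity on $V_j^\perp$. For two operators of this kind, the distance
\eqref{equ:dist} is the same on $L$ as on $V_j$. In this notation the two-grid
preconditioner of \cite{DS} is $T_\beta^h=\beta H_{j-1}|_{V_j}$. We also set
\begin{equation}\label{equ:eps}
 \mu_j=\sigma h_j^2+\tau h_j,\qquad
 \eps_j=\min\{\sigma,\sigma^2\}\,h_j^2+\min\{\tau,\tau^2\}\,h_j .
\end{equation}
Note that $\eps_j\le\mu_j\le\eps_j+2$ and $\eps_j\le\eps_{j-1}\le4\eps_j$.

\subsection{Estimates}

We use the following known results. For (a) see \cite{KO}, for (b)--(d) see
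\cite{GR,St}, and for (e) see \cite{DK,Os}.

\begin{theorem}\label{thm:known}
The following estimates hold for all $j\ge0$.
\begin{enumerate}
\item[(a)] Regularity: $\|\U f\|_2+\|\p f\|_1\le C\|f\|$ for $f\in L$.
\item[(b)] Convergence: $\|\U-\U_j\|\le Ch_j^2$ and $\|\p-\p_j\|\le Ch_j$.
\item[(c)] Stability: the system \eqref{equ:dstokes} has a unique solution, and
 $\|u\|_1+\|p\|\le C(\|f\|+\|g\|)$.
\item[(d)] Approximation and inverse inequalities:
 $\|v-\pi_jv\|\le Ch_j^s\|v\|_s$ for $s=0,1,2$. For each
 $q\in H^1(\Omega)\cap L_{2,0}$ there is $q_j\in M_j$ with
 $\|q-q_j\|+h_j\|\nabla q_j\|\le Ch_j\|q\|_1$. Functions in $V_j$ or $M_j$
 satisfy $\|\nabla v\|\le Ch_j^{-1}\|v\|$.
\item[(e)] Multilevel norm equivalence:
 $\Lambda_j\simeq\sum_{k=0}^jh_k^{-2}(Q_k-Q_{k-1})$ on $M_j$, where $Q_{-1}=0$.
\end{enumerate}
\end{theorem}

In particular, $\|A_j\|\le Ch_j^{-2}$ and $\|B_j\|\le Ch_j^{-1}$.

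\begin{lemma}\label{lem:reg}
For $f\in L$ and $q\in M_j$,
\[
 \|A_j\U_jf\|+\|\nabla\p_jf\|\le C\|f\|,\qquad
 c\|\nabla q\|\le\|B_j^*q\|\le\|\nabla q\| .
\]
\end{lemma}
\begin{proof}
The last inequality holds because $B_j^*q=\pi_j^0\nabla q$. Let $q_j$
approximate $\p f$ as in (d). By (a), (b) and (d),
\[
 \|\nabla\p_jf\|\le\|\nabla q_j\|+Ch_j^{-1}\|q_j-\p_jf\|\le C\|f\|.
\]
The bound for $A_j\U_jf=\pi_j^0f-B_j^*\p_jf$ follows. For the remaining
inequality take $f=B_j^*q$, for which $\p_jf=q$.
\end{proof}

\subsection{Operators of linear cost}\label{ssec:cost}

Let $Y$ be one of the spaces $V_j,V_j^0,M_j$, with nodal functions $\phi_i$. For
$M_j$ these are all the bilinear hat functions, and mean values are subtracted
where necessary. An element $y\in Y$ can be stored through its \emph{nodal
values} or through its \emph{moments} $(y,\phi_i)$. Passing from nodal values to
moments is a sparse product, while the reverse is a mass matrix solve. Moments
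can be restricted to coarser levels, and nodal values prolongated from them, in
$O(n_j)$ operations.

To keep track of mass matrix solves we use two terms. A linear operator between
spaces of level $j$ is of \emph{solver type} if the nodal values of its output
are obtained from the moments of its input by $O(n_j)$ additions and
multiplications by scalars. It is of \emph{form type} if the moments of its
output are so obtained from the nodal values of its input. Thus $I$, $A_j$ and
$B_j$ are of form type.

Both types are preserved under sums, and under adjoints, since the computation
can be transposed. A product solver--form--solver is of solver type, and a
product form--solver--form is of form type. Inserting $I$ shows that a product of
two solver type operators is of solver type, and that every solver type operator
is also of form type. We extend solver type operators to $L$ or $L_{2,0}$ by zero
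on $Y^\perp$. This requires no computation, because orthogonal projection onto
$Y$ preserves the moments.

The simplest operator of solver type is $D_Y$, defined on $Y$ by
\[
 (D_Yy,z)=h_j^{-2}\sum_i(y,\phi_i)(z,\phi_i).
\]
The eigenvalues of the mass matrix are comparable to $h_j^2$, so $D_Y\simeq I$.

The next lemma is nested iteration \cite{Ha} with a W-cycle of the kind analyzed
by Verf\"urth \cite{Ve}. We include the proof to obtain the precise form we need.

\begin{lemma}\label{lem:fmg}
For each $\eta\in(0,1]$ there are linear operators $\tU_j:V_j\to V_j^0$,
$\tp_j:V_j\to M_j$ and $E_j:V_j\to V_j$, extended by zero on $V_j^\perp$, with
\[
 \|\U_j-\tU_j\|\le\eta h_j^2,\qquad\|\p_j-\tp_j\|\le\eta h_j,\qquad
 \|(\pi_j-E_j)v\|\le\eta h_j^s\|v\|_s\quad(s=0,1,2).
\]
They map moments to nodal values in $O(n_j\ln(2/\eta))$ operations. In
particular, they are of solver type once $\eta$ is fixed.
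\end{lemma}
\begin{proof}
On $V_j^0\times M_j$ let $\D_j=\operatorname{diag}(D_{V_j^0},h_j^{-2}D_{M_j})$
and $|x|_j=(\D_j^{-1}x,x)^{1/2}$. If $x=(u,p)$ and $S_jx=(f,g)$, then
\[
 |x|_j\simeq\|u\|+h_j\|p\|,\qquad|\D_jS_jx|_j\simeq\|f\|+h_j^{-1}\|g\| .
\]
The operator $\D_jS_j$ is self-adjoint with respect to $|\cdot|_j$. By the
inverse inequalities its norm is at most $C_Sh_j^{-2}$ for a constant $C_S$. Let
$x'$ solve \eqref{equ:dstokes} on level $j-1$ with the data $(f,g)$. By
\eqref{equ:blocks} and Theorem~\ref{thm:known}(b),(c),
\begin{equation}\label{equ:approx}
 |x-x'|_j\le C(h_j^2\|f\|+h_j\|g\|)\le Ch_j^2|\D_jS_jx|_j .
\end{equation}
In particular $|x'|_j\le C|x|_j$.

As smoother we use Richardson's iteration for the normal equations, with error
operator $\Theta=I-(h_j^2\D_jS_j/C_S)^2$. The spectral theorem gives
\[
 |\Theta^\nu x|_j\le|x|_j,\qquad
 h_j^2|\D_jS_j\Theta^\nu x|_j\le C\nu^{-1/2}|x|_j .
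\]
Consider the W-cycle with $\nu$ presmoothing steps and an exact solve on level
$0$. The norms $|\cdot|_{j-1}$ and $|\cdot|_j$ are equivalent on level $j-1$, so
its contraction numbers satisfy $r_0=0$ and $r_j\le C\nu^{-1/2}+Cr_{j-1}^2$.
Hence $r_j\le1/2$ for all $j$ if $\nu$ is a sufficiently large constant. One
cycle costs $O(n_j)$ operations and uses only the moments of the right-hand side.

Now approximate $x_j=(\U_jf,\p_jf)$ by $\tilde x_j=(\tU_jf,\tp_jf)$, where
$\tilde x_0=x_0$ and $\tilde x_j$ results from $l$ cycles started at
$\tilde x_{j-1}$. By Theorem~\ref{thm:known}(b), the errors
$\delta_j=|x_j-\tilde x_j|_j$ satisfy
\[
 \delta_0=0,\qquad\delta_j\le\theta(\delta_{j-1}+h_j^2\|f\|),\qquad
 \theta=C2^{-l}.
\]
If $\theta\le1/8$, induction gives $\delta_j\le2\theta h_j^2\|f\|$. Thus
$l=O(\ln(2/\eta))$ suffices.

For $E_j$, apply the same nested iteration to the equations $y=\pi_jv$, using the
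steps $y\leftarrow y+cD_{V_j}(\pi_jv-y)$. For small $c$ these contract uniformly
in $L_2$. Since $\|(\pi_j-\pi_{j-1})v\|\le Ch_j^s\|v\|_s$, the same induction
applies with $h_j^s\|v\|_s$ in place of $h_j^2\|f\|$.
\end{proof}

We write $\tH_j=I+\sigma^2\tU_j^*\tU_j+\tau^2\tp_j^*\tp_j$ for the resulting
inexact Hessian.

\begin{lemma}\label{lem:twogrid}
There is a constant $C_1\ge1$, independent of $\eta\in(0,1]$, such that
$\eps_j\le1$ implies $d(H_j,\tH_j)\le C_1\eps_j$ and, for $j\ge1$,
$d(H_j,H_{j-1})\le C_1\eps_j$.
\end{lemma}
\begin{proof}
Let $H'$ and $H''$ be the two operators to be compared, in either order, and let
$\U'$ and $\U''$ be their velocity operators. Then $\|\U'\|\le C$ and
$\|\U'-\U''\|\le Ch_j^2$, so
\[
 \sigma^2\|\U''f\|^2-\sigma^2\|\U'f\|^2
 \le C\sigma^2h_j^2\|\U'f\|\,\|f\|+C\sigma^2h_j^4\|f\|^2 .
\]
The product $\sigma^2\|\U'f\|\,\|f\|$ is bounded both by $\sigma\|f\|_{H'}^2$ and
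by $C\sigma^2\|f\|_{H'}^2$. Also $\sigma^2h_j^4\le\eps_j$: this is clear if
$\sigma\le1$, and otherwise $\sigma^2h_j^4\le\eps_j^2$. The right-hand side is
therefore at most $C\eps_j\|f\|_{H'}^2$. The pressure terms are treated in the
same way, with $\tau,h_j$ in place of $\sigma,h_j^2$. Hence
$H''\le(1+C\eps_j)H'$.
\end{proof}

For the pressure we use a shifted BPX preconditioner, as in \cite{BPV}.

\begin{lemma}\label{lem:bpx}
For every $\tau\ge0$ there is an SPD operator $R_j^p=R_j^p(\tau)$ of solver type
on $M_j$ such that $R_j^p\simeq(\Lambda_j+\tau^2I)^{-1}$.
\end{lemma}
\begin{proof}
Put $t_k=(h_k^{-2}+\tau^2)^{-1}$ for $k\le j$, and $t_{j+1}=0$. By
Theorem~\ref{thm:known}(e),
\[
 (\Lambda_j+\tau^2I)^{-1}\simeq\sum_{k=0}^jt_k(Q_k-Q_{k-1})
 =\sum_{k=0}^j(t_k-t_{k+1})Q_k .
\]
The weights $t_k-t_{k+1}$ are positive, so we may take
$R_j^p=\sum_{k=0}^j(t_k-t_{k+1})D_{M_k}Q_k$.
\end{proof}

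The last building block is an exact right inverse of the discrete divergence. Its
construction combines three steps: an approximate solve, a coarse correction, and
local corrections. Local divergence corrections appear in the prolongation of
Sch\"oberl \cite{Sc} and, on vertex patches, in \cite{LLMS}. The quadrature
argument in the proof goes back to Bercovier and Pironneau \cite{BP}.

For $\rho\in M_j$ let
\[
 \|\rho\|_{-1,j}=\sup_{0\ne q\in M_j}\frac{(\rho,q)}{\|\nabla q\|}
 =(\Lambda_j^{-1}\rho,\rho)^{1/2}.
\]
Then $\|B_jv\|_{-1,j}\le\|v\|$, and the inverse inequality gives
$h_j\|\rho\|\le C\|\rho\|_{-1,j}$.

\begin{lemma}\label{lem:proj}
There is an operator $\Gamma_j:M_j\to V_j^0$ of solver type with
$B_j\Gamma_j=I$ and $\|\Gamma_j\rho\|\le C\|\rho\|_{-1,j}$. Consequently
$\Pi_j=I-\Gamma_jB_j$ is a projection of $V_j^0$ onto $Z_j$, and
$\|\Pi_j\|\le C$.
\end{lemma}
\begin{proof}
Let $\Gamma_0$ be any right inverse of $B_0$, and let $j\ge1$.

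\emph{Step 1: a local inf-sup condition.} Let $T\in\T_{j-1}$ and
$q\in M_j+\R$. Define $v\in V_j^0$, supported in $T$, by its nodal values:
\begin{itemize}
\item $v=\nabla q$ at the centers of the four children of $T$;
\item $v=(t\cdot\nabla q)t$ at the midpoints of the four edges of $\T_j$ inside
 $T$, where $t$ is the unit tangent;
\item $v=0$ at all other nodes.
\end{itemize}
Then $\|v\|\le C\|\nabla q\|_{L_2(T)}$. Let $T'$ be a child with reference map
$F$. The pullback of $\nabla q$, multiplied by $\det DF$, equals
$\operatorname{cof}(DF)\hat\nabla\hat q$, which is bilinear. The tensor Simpson
rule is therefore exact for $\int_{T'}v\cdot\nabla q$. All its terms are
nonnegative, so
\[
 \int_{T'}v\cdot\nabla q\ge ch_j^2\big(|\nabla q(x_c)|^2
 +|t\cdot\nabla q(x_m)|^2\big),
\]
where $x_c$ is the center of $T'$ and $x_m$ is the midpoint of one of its edges
inside $T$. Write $\hat q=a_0+a_1\hat x+a_2\hat y+a_3\hat x\hat y$ on
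$[-1,1]^2$. The gradient at the center determines $a_1$ and $a_2$, and the
tangential derivative on one edge then determines $a_3$. Hence the right-hand
side is at least $c\|\nabla q\|_{L_2(T')}^2$. Adding such fields $v$, we obtain
for every union $\Omega'$ of elements of $\T_{j-1}$
\begin{equation}\label{equ:local}
 \sup\Big\{\frac{(v,\nabla q)}{\|v\|}:\ 0\ne v\in V_j^0,\
 \operatorname{supp}v\subset\Omega'\Big\}\ge c\|\nabla q\|_{L_2(\Omega')}.
\end{equation}

\emph{Step 2: data orthogonal to the coarse space.} Let $\rho\in M_j$ be
orthogonal to $M_{j-1}$. Let $\psi_i$ be the hat functions of all vertices of
$\T_{j-1}$, with supports $\Omega_i$, and let $I_j$ be nodal interpolation onto
$M_j+\R$. The functionals $\ell_i(q)=(\rho,I_j(\psi_iq))$ on $M_j+\R$ add up to
$(\rho,q)$. Each $\ell_i(q)$ depends only on $q|_{\Omega_i}$, and
$\ell_i(1)=(\rho,\psi_i)=0$. Moreover $I_j(\psi_iq)$ is supported in $\Omega_i$.
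The Poincar\'e inequality on the patch gives
\[
 |\ell_i(q)|\le C\|\rho\|_{L_2(\Omega_i)}\inf_{a\in\R}\|q-a\|_{L_2(\Omega_i)}
 \le Ch_j\|\rho\|_{L_2(\Omega_i)}\|\nabla q\|_{L_2(\Omega_i)} .
\]
By \eqref{equ:local} there is $w_i\in V_j^0$, supported in $\Omega_i$, with
$(w_i,\nabla q)=\ell_i(q)$ for all $q$. The solution of least norm satisfies
$\|w_i\|\le Ch_j\|\rho\|_{L_2(\Omega_i)}$. It is obtained from the moments of
$\rho$ by solving a linear problem of bounded size. The patches have bounded
overlap, so $\Gamma_j^{\rm loc}\rho=\sum_iw_i$ satisfies
\begin{equation}\label{equ:loc}
 B_j\Gamma_j^{\rm loc}\rho=\rho,\qquad
 \|\Gamma_j^{\rm loc}\rho\|\le Ch_j\|\rho\|\le C\|\rho\|_{-1,j}.
\end{equation}

\emph{Step 3: general data.} Let $\rho\in M_j$ and $\theta\in(0,1)$. The operator
$\Sigma=B_jD_{V_j^0}B_j^*$ is of form type, and $\Sigma\simeq\Lambda_j$ by
Lemma~\ref{lem:reg}. Apply Richardson's iteration to $\Sigma q=\rho$ with the
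preconditioner $R_j^p(0)$. By Lemma~\ref{lem:rich}, $O(\ln(2/\theta))$ steps
yield $q\in M_j$ with
$\|q-\Sigma^{-1}\rho\|_\Sigma\le\theta\|\Sigma^{-1}\rho\|_\Sigma$. Define
\begin{align*}
 v_1&=D_{V_j^0}B_j^*q, & \rho_1&=\rho-B_jv_1=\rho-\Sigma q,\\
 v_2&=\Gamma_{j-1}Q_{j-1}\rho_1, & \rho_2&=\rho_1-B_jv_2 .
\end{align*}
Since $Q_{j-1}B_jv_2=B_{j-1}v_2=Q_{j-1}\rho_1$, we have $\rho_2\perp M_{j-1}$. We
may thus set
\[
 \Gamma_j\rho=v_1+v_2+\Gamma_j^{\rm loc}\rho_2,
\]
and $B_j\Gamma_j\rho=\rho$.

Let $\kappa_j$ be the norm of $\Gamma_j$ from $\|\cdot\|_{-1,j}$ to $L_2$, and
suppose $\|\rho\|_{-1,j}=1$. With constants independent of $\theta$,
\[
 \|v_1\|\le C,\quad\|\rho_1\|_{-1,j}\le C\theta,\quad
 \|v_2\|\le C\theta\kappa_{j-1},\quad
 \|\rho_2\|_{-1,j}\le C\theta(1+\kappa_{j-1}).
\]
Here we used $\|Q_{j-1}\rho_1\|_{-1,j-1}\le\|\rho_1\|_{-1,j}$. Together with
\eqref{equ:loc} this gives $\kappa_j\le C+C\theta(1+\kappa_{j-1})$. Fixing
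$\theta$ with $C\theta\le1/2$ makes $\kappa_j$ bounded. Finally, $\Gamma_j$
requires one call to $\Gamma_{j-1}$ and $O(n_j)$ further operations, so it is of
solver type.
\end{proof}

\section{Multigrid preconditioner for the discrete Hessian}\label{sec:prec}

The operator $T_\beta^h$ replaces the Hessian by $\beta I$ on all controls that
the coarse grid does not see. We first show that this fails when $\mu_j$ is
large.

\begin{proposition}\label{prop:lower}
Let $h=h_j$ with $j\ge1$. If $\gamma_p=0$ or $\gamma_u=0$, then
$d(H_\beta^h,T_\beta^h)\ge\ln(1+c\mu_j^2)$.
\end{proposition}
\begin{proof}
Refinement adds at least eight velocity unknowns and at most five pressure
unknowns per coarse element. As $B_j$ and $B_{j-1}$ are surjective,
$\dim Z_j>\dim Z_{j-1}$. If $\tau=0$, we can therefore choose $0\ne u\in Z_j$
such that $f=A_ju$ satisfies $\U_{j-1}f=0$. Then $(H_{j-1}f,f)=\|f\|^2$, whereas
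$\|\U_jf\|=\|u\|\ge ch_j^2\|f\|$. If $\sigma=0$, choose $0\ne p\in M_j$ such that
$f=B_j^*p$ satisfies $\p_{j-1}f=0$, and use $\|\p_jf\|=\|p\|\ge ch_j\|f\|$.
\end{proof}

Put $\eps_*=1/(200C_1)$, with $C_1$ from Lemma~\ref{lem:twogrid}, and call level
$j$ \emph{resolved} if $\eps_j\le\eps_*$. On unresolved levels, and on the first
resolved one, we build controls from states in the form $A_ju+B_j^*p$. The
constraint $u\in Z_j$ is imposed exactly. Otherwise $A_ju$ would generate a
pressure, and the weight $\tau$ of that pressure may be arbitrarily large.

Let $\chi_j:V_j\to V_j$ set the boundary nodal values to zero. It is a projection
onto $V_j^0$ with $\|\chi_j\|\le C$. We define on $V_j$ the block preconditioner
\begin{equation}\label{equ:R}
 R_j=\chi_j^*\big(A_jR_j^uA_j+B_j^*R_j^p(\tau)B_j\big)\chi_j
 +(I-\chi_j)^*(I-\chi_j).
\end{equation}
With $\Psi_j=\Pi_j\tU_j$, its velocity block is
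\begin{equation}\label{equ:Ru}
 R_j^u=\begin{cases}
 \sigma^{-2}\,\Pi_jD_{V_j^0}\Pi_j^* & \text{if }\sigma h_j^2>\eps_*/4,\\[2pt]
 \Psi_j\,K_j(\sigma,0)\,\Psi_j^* & \text{otherwise}.
 \end{cases}
\end{equation}
Let $\widehat H_j=E_j^*E_j+\tH_j-I$ on $V_j$, which is of solver type. Let
$\It_m$ denote $m$ Richardson steps with damping $\omega$, as in
Lemma~\ref{lem:rich}. The operator $K_j=K_j(\sigma,\tau)$ on $L$ is given by the
following algorithm.
\begin{enumerate}
\item \texttt{if} $\eps_j>\eps_*$ \emph{(unresolved level)}
 \[K_j=R_j\pi_j+(I-\pi_j)\]
\item \texttt{else if} $j=0$ \emph{(initial mesh)}
 \[K_0=H_0^{-1}\]
\item \texttt{else if} $\eps_{j-1}>\eps_*$ \emph{(first resolved level)}
 \[K_j=E_j^*\,\It_m(R_j,\widehat H_j)\,E_j+(I-E_j)^*(I-E_j)\]
\item \texttt{else} \emph{(Newton step)}
 \[K_j=2K_{j-1}-K_{j-1}\tH_jK_{j-1}\]
\end{enumerate}
Each $K_j$ is symmetric, maps $V_j$ to itself, and is the identity on
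$V_j^\perp$. Our preconditioner is
\[
 K_\beta^h=\beta^{-1}K_j|_{V_j},\qquad h=h_j .
\]

The definition is not circular. In the second case of \eqref{equ:Ru}, level $j$
is resolved for the parameters $(\sigma,0)$. Let $k$ be the first level resolved
for these parameters. Then either $k=0$, or
\begin{equation}\label{equ:noncirc}
 \sigma h_k^2=\tfrac14\sigma h_{k-1}^2>\eps_*/4 .
\end{equation}
So $K_j(\sigma,0)$ involves at most the first case of \eqref{equ:Ru}.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a convex polygon, discretized as in Section~\ref{sec:conv}. There
are $\eta$, $\omega$, $m$ and $C$, depending only on $\Omega$ and $\T_0$, such
that the following holds for all $h=h_j$, $\beta>0$ and $\gamma_u,\gamma_p\ge0$.
The operator $K_\beta^h$ is SPD, and
\begin{equation}\label{equ:main}
 d\big(K_\beta^h,(H_\beta^h)^{-1}\big)\le C\min\{1,\eps_j\}.
\end{equation}
In particular, \eqref{equ:new} holds. If $\eps_j\le\eps_*$, then $K_\beta^h$ can
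be set up and applied, from nodal values to nodal values, in at most $Cn_j$
arithmetic operations. If $\eps_j>\eps_*$, one solve with the mass matrix of
$V_j$ is needed in addition.
\end{theorem}

On tensor product meshes the mass matrix is a Kronecker product of banded
matrices, so this solve also costs $O(n_j)$ operations.

The proof takes three lemmas. Define the SPD operator $G_j$ on $Z_j$ by
\[
 \|u\|_{G_j}^2=\|A_ju\|^2+\sigma^2\|u\|^2 .
\]
We call a symmetric operator on $V_j^0$ \emph{admissible} if it is of solver
type, has range in $Z_j$, and is $\simeq G_j^{-1}$ on $Z_j$.

\begin{lemma}\label{lem:block}
If $R_j^u$ is admissible, then $R_j$ is of form type and $R_j\simeq H_j^{-1}$ on
$V_j$.
\end{lemma}
\begin{proof}
The moments of $\chi_j^*g$ are those of $g$ at interior nodes and zero at
boundary nodes. The last term of \eqref{equ:R} is represented by the boundary
block of the mass matrix. The claim about the type follows from the product
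rules.

Equip $Z_j\times M_j\times V_j$ with the norm
\[
 \|(u,p,w)\|_\times^2=\|u\|_{G_j}^2+\|\nabla p\|^2+\tau^2\|p\|^2+\|w\|^2,
\]
and define
\[
 \Phi(u,p,w)=\chi_j^*(A_ju+B_j^*p)+(I-\chi_j)^*w\in V_j .
\]
If $f=\Phi(u,p,w)$, then $(f,v)=(A_ju+B_j^*p,v)$ for $v\in V_j^0$, because
$\chi_jv=v$. Since $u\in Z_j$, this means that $\U_jf=u$ and $\p_jf=p$. Thus
\[
 \|f\|_{H_j}^2=\|f\|^2+\sigma^2\|u\|^2+\tau^2\|p\|^2\le C\|(u,p,w)\|_\times^2 .
\]
Conversely, let $f\in V_j$. As $\chi_j^*\pi_j^0f=\chi_j^*f$, we have
$f=\Phi(\U_jf,\p_jf,f)$, and Lemma~\ref{lem:reg} gives
$\|(\U_jf,\p_jf,f)\|_\times\le C\|f\|_{H_j}$. By Lemma~\ref{lem:fict},
\[
 H_j^{-1}\simeq\Phi\,\operatorname{diag}\big(G_j^{-1},\
 (\Lambda_j+\tau^2I)^{-1},\ I\big)\,\Phi^*\qquad\text{on }V_j .
\]
Replacing the first two blocks by the equivalent operators $R_j^u$ and $R_j^p$
gives \eqref{equ:R}.
\end{proof}

\begin{lemma}\label{lem:vel}
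There is a constant $\eta_1>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $\sigma h_j^2>\eps_*/4$, then $\sigma^{-2}\Pi_jD_{V_j^0}\Pi_j^*$ is
 admissible.
\item[(b)] Let $\sigma h_j^2\le\eps_*/4$ and fix $\eta\le\eta_1$. If $K$ is an
 SPD operator of form type on $V_j$ with $d(K,H_j(\sigma,0)^{-1})\le1$, then
 $\Psi_jK\Psi_j^*$ is admissible. The equivalence constants do not depend on $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $X$ is of solver type, so is $\Pi_jX=X-\Gamma_jB_jX$. Hence both operators
are of solver type, and both have range in $Z_j$.

(a) Here $\|A_j\|\le C\sigma$, so $G_j\simeq\sigma^2I$. Apply
Lemma~\ref{lem:fict} to the map $\Pi_j:V_j^0\to Z_j$, which is uniformly bounded
and fixes $Z_j$, and use $D_{V_j^0}\simeq I$.

(b) Write $H^0=H_j(\sigma,0)$. Here $\|z\|_{G_j}\le Ch_j^{-2}\|z\|$ for
$z\in Z_j$. Since $\Psi_j-\U_j=\Pi_j(\tU_j-\U_j)$, it follows that
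\begin{equation}\label{equ:psi}
 \|(\Psi_j-\U_j)g\|_{G_j}\le C\eta\|g\|\qquad\forall g\in V_j .
\end{equation}
Lemma~\ref{lem:reg} gives $\|\U_jg\|_{G_j}\le C\|g\|_{H^0}$, and therefore
$\|\Psi_jg\|_{G_j}\le C\|g\|_{H^0}$.

For $z\in Z_j$ we have $\U_jA_jz=z$, and so $\|A_jz\|_{H^0}=\|z\|_{G_j}$. If
$\eta_1$ is small enough, \eqref{equ:psi} yields
\[
 \|\Psi_jA_jz-z\|_{G_j}\le C\eta\|A_jz\|\le\tfrac12\|z\|_{G_j}.
\]
Thus $\Psi_jA_j$ is invertible on $Z_j$. Each $u\in Z_j$ has the preimage
$g=A_j(\Psi_jA_j)^{-1}u$ under $\Psi_j$, and $\|g\|_{H^0}\le2\|u\|_{G_j}$.
Lemma~\ref{lem:fict} gives $\Psi_j(H^0)^{-1}\Psi_j^*\simeq G_j^{-1}$. Replacing
$(H^0)^{-1}$ by $K$ changes the constants by at most a factor $e$.
\end{proof}

The third lemma treats the resolved levels. Its second step follows the recursion
of \cite{DD,DS}, with inexact Hessians.

\begin{lemma}\label{lem:ladder}
There is a constant $\eta_2>0$ such that the following holds for fixed
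$\eta\le\eta_2$. Let level $j$ be resolved, and let $k\le j$ be the first
resolved level. If $k\ge1$, assume that $R_k$ is of form type and that
$R_k\simeq H_k^{-1}$ on $V_k$. Choose $\omega$ small enough, and then $m$ large
enough, in terms of $\eta$ and these equivalence constants. Then $K_j$ is SPD,
$I-K_j$ is of solver type, and
\begin{equation}\label{equ:ladder}
 d(K_j,H_j^{-1})\le2C_1\eps_j .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the case $j=k$.} If $k=0$, then $K_0=H_0^{-1}$ and $I-K_0$ is given
by a matrix of fixed size. Let $k\ge1$ and $\eta\le1/2$. On $V_k$ we have
$\|I-E_k\|\le\eta$, and hence
\[
 (1-\eta)^2\tH_k\le\widehat H_k\le(1+\eta)^2\tH_k .
\]
With Lemma~\ref{lem:twogrid} this shows that $R_k\simeq\widehat H_k^{-1}$. By
Lemma~\ref{lem:rich} we can choose $\omega$ and $m$ so that the form type
operator $X=\It_m(R_k,\widehat H_k)$ satisfies
$(1-\eta)\widehat H_k^{-1}\le X\le\widehat H_k^{-1}$. Then
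\begin{equation}\label{equ:X}
 d(X,H_k^{-1})\le C_1\eps_k+3|\ln(1-\eta)|\le C_1\eps_k+6\eta
 \qquad\text{on }V_k .
\end{equation}

Next let $O_k=\pi_k-E_k$. By Lemma~\ref{lem:fmg} and
Theorem~\ref{thm:known}(a)--(c),
\[
 \|O_k\|\le\eta,\qquad
 \|O_k\U_k\|\le\|O_k\U\|+\eta\|\U-\U_k\|\le C\eta h_k^2,\qquad
 \|O_k\p_k^*\|\le C\eta h_k .
\]
The last bound uses $\|\p_k^*q\|_1\le C\|q\|$, which follows from
\eqref{equ:blocks}. For $g\in L$ put $f=H_k^{-1}g$, so that
$g=f+\sigma^2\U_k\U_kf+\tau^2\p_k^*\p_kf$. Since $\mu_k\le3$,
\begin{equation}\label{equ:O}
 \|O_kg\|\le C\eta(1+\mu_k)\|f\|_{H_k}\le C\eta\|g\|_{H_k^{-1}} .
\end{equation}
Now compare the three quantities
\begin{align*}
 (H_k^{-1}g,g)&=\|\pi_kg\|_{H_k^{-1}}^2+\|g-\pi_kg\|^2,\\
 s(g)^2&:=\|E_kg\|_{H_k^{-1}}^2+\|g-E_kg\|^2,\\
 (K_kg,g)&=\|E_kg\|_X^2+\|g-E_kg\|^2 .
\end{align*}
As $H_k^{-1}\le I$, the triangle inequality and \eqref{equ:O} give
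\[
 \big|s(g)-\|g\|_{H_k^{-1}}\big|\le\sqrt2\,\|O_kg\|\le C\eta\|g\|_{H_k^{-1}}.
\]
The ratio of $(K_kg,g)$ to $s(g)^2$ is controlled by \eqref{equ:X}. For small
$\eta$ we conclude that
\[
 d(K_k,H_k^{-1})\le C_1\eps_k+C_2\eta,
\]
where $C_2$ does not depend on $R_k$. Level $k-1$ is unresolved, so
$C_1\eps_k>C_1\eps_*/4=1/800$. Requiring $C_2\eta_2\le1/800$ gives
\eqref{equ:ladder} for $j=k$. Moreover,
\[
 I-K_k=E_k+E_k^*-E_k^*E_k-E_k^*XE_k
\]
is of solver type.

\emph{Step 2: induction.} Let $j>k$, and assume \eqref{equ:ladder} on level
$j-1$. By Lemma~\ref{lem:twogrid} and $\eps_{j-1}\le4\eps_j$,
\[
 d(K_{j-1},\tH_j^{-1})\le2C_1\eps_{j-1}+2C_1\eps_j\le10C_1\eps_j\le0.05 .
\]
Lemma~\ref{lem:newton} shows that $K_j$ is SPD and that
\[
 d(K_j,H_j^{-1})\le200(C_1\eps_j)^2+C_1\eps_j\le2C_1\eps_j .
\]

\emph{Step 3: cost.} Put $W_j=I-K_j$. For $j>k$ the Newton step can be written as
\[
 w=W_{j-1}g,\qquad r=w-(\tH_j-I)(g-w),\qquad W_jg=w-r+W_{j-1}r .
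\]
The operator $\tH_j-I$ is of solver type. These formulas therefore produce the
nodal values of $W_jg$ from the moments of $g$, with an operation count
satisfying $c_j\le2c_{j-1}+Cn_j$ and $c_k\le Cn_k$. Hence
$c_j\le C\sum_{i=k}^j2^{j-i}4^i\le Cn_j$, uniformly in $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta=\min\{\eta_1,\eta_2\}$. Lemmas~\ref{lem:block} and~\ref{lem:vel}
provide one pair of equivalence constants for $R_j$ in case (a), and one pair
under the hypotheses of case (b). Neither pair depends on $\omega$ or $m$. Choose
$\omega$ and $m$ so that Lemma~\ref{lem:ladder} applies to both.

We claim that $R_j^u$ is admissible for all $j$ and $\sigma$. In the first case
of \eqref{equ:Ru} this is Lemma~\ref{lem:vel}(a). In the second case, consider
the parameters $(\sigma,0)$ and their first resolved level $k\le j$. If $k\ge1$,
then \eqref{equ:noncirc}, Lemma~\ref{lem:vel}(a) and Lemma~\ref{lem:block} verify
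the hypothesis of Lemma~\ref{lem:ladder}. If $k=0$, there is nothing to verify.
That lemma shows that $K_j(\sigma,0)$ is of form type on $V_j$ and lies within
distance $2C_1\eps_*=0.01$ of $H_j(\sigma,0)^{-1}$. Lemma~\ref{lem:vel}(b) now
proves the claim.

By Lemma~\ref{lem:block}, $R_j$ is thus of form type and equivalent to
$H_j^{-1}$ on $V_j$, for all $j$, $\sigma$ and $\tau$. If $\eps_j>\eps_*$, this
gives \eqref{equ:main}, because $\min\{1,\eps_j\}\ge\eps_*$. The moments of
$K_\beta^hg$ are then computed in $O(n_j)$ operations, and one mass matrix solve
converts them to nodal values.

If $\eps_j\le\eps_*$, Lemma~\ref{lem:ladder} applies to $(\sigma,\tau)$ and gives
\eqref{equ:main}. In this case $K_\beta^hg=\beta^{-1}(g-W_jg)$ with $W_j$ of
solver type, so its nodal values are obtained in $O(n_j)$ operations.

The setup consists of assembling sparse matrices on the levels $0,\dots,j$,
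factoring $O(n_j)$ patch problems of bounded size, and factoring a fixed number
of matrices on $\T_0$. It takes $O(n_j)$ operations.
\end{proof}

\section{Solution of the control problem}\label{sec:solve}

The outer iteration does not require exact Stokes solves either. The next result
gives a sufficient accuracy for them, including the case $\gamma_p>0$. It uses
the fact that the inexact solver is a fixed linear map, whose transpose serves as
the adjoint solver.

\begin{corollary}\label{cor:solve}
In the setting of Theorem~\ref{thm:main}, suppose that the moments of $u_d$ and
$p_d$ on level $j$ are given.
\begin{enumerate}
\item[(a)] For all parameters and all $\delta\in(0,1]$, a control $f\in V_j$ with
 \[
 \hat J_h(f)-\min\hat J_h\le9\delta^2\hat J_h(0)
 \]
 is obtained in $O(\ln(2/\delta))$ preconditioned conjugate gradient steps. Each
 step costs $O(n_j\ln(2+\mu_j/\delta))$ operations and at most one mass matrix
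 solve.
\item[(b)] If $\mu_j\le\eps_*$, then
 $f=K_\beta^h(\gamma_u\tU_j^*u_d+\gamma_p\tp_j^*p_d)$ is computed in $O(n_j)$
 operations, and it satisfies
 \[
 \hat J(f)-\min_L\hat J\le C\,\frac{\gamma_uh^4+\gamma_ph^2}{\beta}\,\hat J(0).
 \]
\end{enumerate}
\end{corollary}
\begin{proof}
We begin with a perturbation estimate. Let $\F,\tF:L\to L\times L_{2,0}$ be
bounded, with $\|\F-\tF\|\le\delta$, and put $H=I+\F^*\F$ and
$\tH=I+\tF^*\tF$. By the triangle inequality, each of the norms $\|\cdot\|_H$ and
$\|\cdot\|_{\tH}$ is at most $1+\delta$ times the other. Thus
\begin{equation}\label{equ:pert}
 d(H,\tH)\le2\delta .
\end{equation}
Given $z$, let $f_*=H^{-1}\F^*z$, $\tilde f=\tH^{-1}\tF^*z$ and
$e=\tilde f-f_*$. Since $\tilde f$ minimizes $\|f\|^2+\|\tF f-z\|^2$, we have
\[
 \|\tilde f\|^2+\|\tF\tilde f-z\|^2=\|z\|^2-\|\tilde f\|_{\tH}^2 .
\]
In particular, the left-hand side and $\|\tilde f\|_{\tH}^2$ are both at most
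$\|z\|^2$. From $\tilde f=-\tF^*(\tF\tilde f-z)$ we get
\[
 He=\F^*(\F-\tF)\tilde f+(\F-\tF)^*(\tF\tilde f-z).
\]
Testing with $e$ and using the Cauchy--Schwarz inequality gives
$\|e\|_H\le\delta\|z\|$. Therefore, for every $f\in L$,
\begin{equation}\label{equ:total}
 \|f-f_*\|_H\le(1+\delta)\|f-\tilde f\|_{\tH}+\delta\|z\| .
\end{equation}
The functional $\frac\beta2(\|f\|^2+\|\F f-z\|^2)$ exceeds its minimum by
$\frac\beta2\|f-f_*\|_H^2$, and its value at $0$ is $\frac\beta2\|z\|^2$.

(a) Take $\F=(\sigma\U_j,\tau\p_j)$ and $z=(\sigma\pi_ju_d,\tau Q_jp_d)$. Form
$\tF$ in the same way from the operators of Lemma~\ref{lem:fmg}, with the
tolerance $\delta/\max\{\delta,\mu_j\}$ in place of $\eta$. The preconditioner is
left unchanged. By \eqref{equ:main} and \eqref{equ:pert},
$d(K_j,\tH^{-1})\le C$. Hence $O(\ln(2/\delta))$ conjugate gradient steps for
$\tH\tilde f=\tF^*z$, started at zero, give
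$\|f-\tilde f\|_{\tH}\le\delta\|z\|$. Now use \eqref{equ:total}. The cost of a
step follows from Lemma~\ref{lem:fmg} and Theorem~\ref{thm:main}.

(b) Take $\F=(\sigma\U,\tau\p)$, $\tF=(\sigma\tU_j,\tau\tp_j)$ and
$z=(\sigma u_d,\tau p_d)$. We may then take $\delta=C\mu_j$. Here $\tH=\tH_j$ and
$f=K_j\tH_j\tilde f$. Since $d(K_j,\tH_j^{-1})\le3C_1\mu_j$, we have
$\|f-\tilde f\|_{\tH}\le C\mu_j\|z\|$. Again \eqref{equ:total} gives the claim.
\end{proof}

\begin{remark}
The order in $h$ can be doubled at the price of a logarithmic factor in the cost.
Let $0<\mu_j\le\eps_*$, and form $\tH$ from the operators of Lemma~\ref{lem:fmg}
with tolerance $\mu_j$. Then $d(\tH,H_j)\le2\mu_j^2$ by \eqref{equ:pert}. By
\eqref{equ:ladder} and Lemma~\ref{lem:newton},
\[
 d(2K_j-K_j\tH K_j,\ H_j^{-1})\le\frac C\beta(\gamma_uh^4+\gamma_ph^2).
\]
This operator is applied in $O(n_j\ln(2/\mu_j))$ operations.
\end{remark}

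\section{Conclusions}\label{sec:concl}

For Taylor--Hood elements on uniformly refined quadrilateral meshes of a convex
polygon, the accuracy \eqref{equ:old} can be achieved without a
parameter-dependent coarsest grid and without exact Stokes solves on the refined
meshes. The same preconditioner is spectrally equivalent to the inverse Hessian
for all values of the regularization parameter and of the two tracking weights.
Its cost is linear, apart from one mass matrix solve on unresolved meshes.

The results are theoretical. They assume exact arithmetic, and we have not
computed the constants $\eps_*$, $\eta$, $\omega$ and $m$ or tested the method
numerically. Convexity is used in Lemmas~\ref{lem:reg} and~\ref{lem:fmg}, among
other places, so domains with reentrant corners would need a different argument.

\appendix
\section{Some facts about spectral equivalence}\label{sec:app}

All spaces in this appendix are finite dimensional real Hilbert spaces. The first
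fact is from \cite{DD}.

\begin{lemma}\label{lem:newton}
Let $X$ and $G$ be SPD with $d(X,G^{-1})\le\delta\le0.1$. Then $2X-XGX$ is SPD,
and $d(2X-XGX,G^{-1})\le2\delta^2$.
\end{lemma}
\begin{proof}
The eigenvalues $\lambda$ of $XG$ satisfy $|1-\lambda|\le e^\delta-1\le1.1\delta$.
Those of $(2X-XGX)G$ are $1-(1-\lambda)^2$, and $|\ln(1-t)|\le1.1t$ for
$0\le t\le0.02$.
\end{proof}

\begin{lemma}\label{lem:rich}
Let $R$ and $G$ be SPD with $a_1G^{-1}\le R\le a_2G^{-1}$, and let
$0<\omega\le1/a_2$. Then
\[
 \It_m(R,G):=\omega\sum_{i=0}^{m-1}(I-\omega RG)^iR
\]
is symmetric, and $(1-\theta)G^{-1}\le\It_m(R,G)\le G^{-1}$ with
$\theta=(1-\omega a_1)^m$. In particular, $I-\It_m(R,G)G$ has $G$-norm at most
$\theta$.
\end{lemma}
\begin{proof}
Each summand is symmetric, and $I-\It_m(R,G)G=(I-\omega RG)^m$. This operator is
self-adjoint in the $G$-inner product and has spectrum in $[0,\theta]$.
\end{proof}

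The last fact is the fictitious space lemma of Nepomnyaschikh \cite{Ne}.

\begin{lemma}\label{lem:fict}
Let $G$ and $G'$ be SPD on $X$ and $Y$, and let $\Phi:Y\to X$ be linear with
$\|\Phi y\|_G\le a_1\|y\|_{G'}$. Suppose that each $x\in X$ has a preimage $y$
with $\|y\|_{G'}\le a_2\|x\|_G$. Then
\[
 a_2^{-2}G^{-1}\le\Phi(G')^{-1}\Phi^*\le a_1^2G^{-1}.
\]
\end{lemma}
\begin{proof}
We have $(\Phi(G')^{-1}\Phi^*r,r)^{1/2}=\sup_{y\ne0}(r,\Phi y)/\|y\|_{G'}$. By the
hypotheses, this lies between $a_2^{-1}$ and $a_1$ times
$\sup_{x\ne0}(r,x)/\|x\|_G=\|r\|_{G^{-1}}$.
\end{proof}

\end{document}
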